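# Deviation Bounds for the Survival Impact Index without Uniform Positivity, and Minimax Rates under Independent Censoring

Claude

*Autonomous unpublished manuscript*

## Summary

Li, Zheng, Peng and Huang (2016) proved an exponential error bound for the estimated survival impact index (SII), assuming that at-risk probabilities are bounded away from zero on the region of integration. We remove this condition for every nonrandom weight under which the index is identified. Under their censoring assumption we give an explicit bound for every sample size. When censoring is independent of the failure time and the covariates, we sharpen the bound to an explicit rate function $\rho$ of the weight, the covariate law and the censoring law. Suppose further that the $p$ covariates share a marginal law and a weight, that the weight gives a fixed share to the upper half of the covariate distribution at every time horizon, and that $\log p\ge\log^3(en)$. Then $\rho(\log p/n)$ is the minimax rate for the largest of the $p$ estimation errors, and SII attains it. If also $\log p=o(n)$, the rate $\sqrt{\log p/n}$ is attainable if and only if one explicit integral is finite. For product weights the same integral decides whether sure screening is possible at that signal level.

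**Keywords:** Kaplan–Meier estimator; Minimax rate; Model-free screening; Positivity; Sure screening.

## 1. Introduction

Marginal screening ranks a very large number of covariates by their association with an outcome (Fan and Lv, 2008). For censored outcomes, Li et al. (2016) proposed ranking by SII, a weighted $L_1$ distance between the covariate-stratified and the marginal survival curves. Their screening theory rests on their Theorem 2:
$$
\Pr\Big(\max_{j\le p}|\hat\xi_j-\xi_j|>\varepsilon\Big)\le c_3\,p\exp(-c_4n\varepsilon^2-c_5\log\varepsilon). \tag{1}
$$
We have restored the union-bound factor $p$, which is absent from the printed theorem but present in their Corollary 2. The bound needs large $n$ and their condition (C1), which requires at-risk probabilities of at least $\lambda>0$ throughout the region of integration. This condition fails if the weight reaches the upper end of the support of a continuous covariate or censoring time.

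Later screening theory keeps conditions of this kind; see Hong et al. (2018), Chen, Lam and Liu (2023) and Chen, Peng and Zhou (2026). So do the inequalities of Goldberg (2019) for censoring-weighted means. The closest result that avoids them is the inequality of Bitouzé, Laurent and Massart (1999), which bounds the error of one Kaplan–Meier (KM) curve multiplied by the censoring survival function. Applying it to each stratum is lossy, as Section 4 shows. Slow rates caused by vanishing observation probabilities are familiar for treatment effects (Khan and Tamer, 2010; Mou et al., 2023). We know of no corresponding minimax result for SII.

We show that the unmodified estimator of Li et al. needs no uniform positivity. Under independent censoring we determine its worst-case error up to constants, and show that no estimator does better, in the setting given in the Summary. The proofs use three existing ideas: van der Laan's identity for the KM estimator, as used by Bitouzé et al. (1999); the coupling method of Marton (1996); and the $L\log L$ maximal argument of Jessen, Marcinkiewicz and Zygmund (1935). Our rate function plays the role of the modulus of continuity of Donoho and Liu (1991).

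Section 2 gives deviation bounds for one index. Section 3 treats screening and lower bounds, Section 4 gives examples, and Section 5 discusses what remains open. Proofs are in the Appendix.

## 2. Survival impact index

Let $T,C\in[0,\infty]$ be the failure and censoring times, and let $X$ be a real covariate. We observe $n$ independent copies of $(Y,\Delta,X)$, where $Y=T\wedge C$ and $\Delta=1(T\le C)$. Atoms and ties are allowed. Write
$$
S_x(t)=\Pr(T>t\mid X>x),\quad \pi(x)=\Pr(X>x),\quad G(t)=\Pr(C\ge t),\quad I(t,x)=\Pr(X>x,\,C\ge t).
$$
Let $\hat S_x$ be the KM estimator from the subjects with $X>x$. It stays constant once the risk set is empty, and equals one for an empty stratum. The choice $x=-\infty$ gives the marginal curves $S$ and $\hat S$.

The weight is a nonrandom probability measure $\mu$ on $[0,\infty)\times\mathbb R$; Li et al. take $d\mu=W_\xi\,dt\,dx$. The index and its estimator are
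$$
\xi=\int|S_x(t)-S(t)|\,d\mu(t,x),\qquad \hat\xi=\int|\hat S_x(t)-\hat S(t)|\,d\mu(t,x).
$$
For identification we assume throughout that $I>0$ $\mu$-almost everywhere. We consider two censoring assumptions.

**(A1)** $T$ and $C$ are independent, both unconditionally and given $X>x$ for $\mu$-almost every $x$.

**(A2)** $C$ is independent of $(T,X)$.

Condition (A1) is the one needed for the KM curves of Li et al. to be consistent. Condition (A2) implies (A1) and gives $I=\pi G$. The letter $K$ denotes a universal constant whose value may change between appearances.

**Theorem 1.** *Under (A1), for all $n\ge1$ and $u>0$,*
$$
\Pr\Big[\,|\hat\xi-\xi|>2\int\min\Big\{1,\frac{20+6\sqrt u}{\sqrt{nI(t,x)}}\Big\}\,d\mu\Big]\le e^{-u}.
$$

Under (C1) we have $I\ge\lambda$, so the error is at most $(40+12\sqrt u)/\sqrt{n\lambda}$. This recovers (1) for all $n$, without the term in $\log\varepsilon$.

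Theorem 1 lets every point $(t,x)$ have its largest deviation at the same time, which is not sharp. To describe the sharp bound under (A2), define for $0<a<1$ and $s\ge0$
$$
m(a,s)=\int\frac{1\{t\ge s,\ \pi(x)>a\}}{\pi(x)}\,d\mu(t,x).
$$
This is the total weight that the stratified curves give to a failure at time $s$ of a subject at upper covariate quantile $a$. With suprema over $\{s:G(s)>0\}$, put
$$
\psi_z(a)=\sup_s\min\Big\{m(a,s),\frac{z\,m(a,s)^2}{G(s)}\Big\},\qquad
\Theta(z)=\int_0^1\psi_z(a)\,da,\qquad
\rho(\delta)=\inf_{z>0}\Big\{\frac\delta z+\Theta(z)\Big\}, \tag{2}
$$
$$
V=\int_0^1\sup_s\frac{m(a,s)^2}{G(s)}\,da\in(0,\infty]. \tag{3}
$$
These quantities do not involve the law of $T$. The function $\rho$ is nondecreasing, and $\rho(k\delta)\le k\rho(\delta)$ for $k\ge1$. Lemma 3 in the Appendix shows that
$$
\rho(\delta)\le2\sqrt{V\delta},\qquad \lim_{\delta\downarrow0}\rho(\delta)^2/\delta=4V. \tag{4}
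$$
By Minkowski's inequality, $\sqrt V\le\int(\pi G)^{-1/2}d\mu$. Hence $V\le1/\lambda$ under (A2) and (C1).

**Theorem 2.** *Under (A2), for all $n\ge1$ and $u>0$,*
$$
\Pr\big[\,|\hat\xi-\xi|>K\{b_n+\rho(u/n)\}\big]\le e^{-u},
$$
*where*
$$
b_n=\int\min\{1,(nI)^{-1/2}\}\,d\mu\le K\rho\{\log^3(en)/n\}.
$$

## 3. Variable screening

Now take covariates $X_1,\dots,X_p$ with arbitrary dependence, and index the preceding quantities by $j$. The active set is $\mathcal M_*=\{j:\xi_j>0\}$.

**Corollary 1** (Sure screening and false positive control). *Assume (A2) for each covariate, and let*
$$
\varepsilon_n=K\max_j\rho_j\big[\{\log p+\log^3(en)\}/n\big]
$$
*with $K$ a sufficiently large universal constant. With probability at least $1-1/(np)$, we have $\max_j|\hat\xi_j-\xi_j|\le\varepsilon_n$. If $\min_{j\in\mathcal M_*}\xi_j>2\varepsilon_n$, then on this event $\{j:\hat\xi_j>\varepsilon_n\}=\mathcal M_*$, and every active covariate is ranked above every inactive one.*

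The ranking statement requires no knowledge of $\rho_j$ or $K$.

For lower bounds, fix a design $(\mu,\pi,G)$. Let $\mathcal P$ consist of all laws of $(T,C,X_1,\dots,X_p)$ under which $C$ is independent of the other variables, $\Pr(C\ge t)=G(t)$, and $\Pr(X_j>x)=\pi(x)$ for each $j$. All indices use the weight $\mu$. Since $S_x=S$ when $\pi(x)=1$, the weight must not concentrate on strata that contain almost everyone. We assume the following.

**(A3)** For some $\kappa>0$ and all $s\ge0$, $\ \mu\{t\ge s,\ \pi(x)\le1/2\}\ge\kappa\,\mu\{t\ge s\}$.

For a product weight, (A3) says only that $\mu\{\pi(x)\le1/2\}>0$.

Let $\rho^{(s)}$ and $V^{(s)}$ be defined by (2) and (3) with the supremum replaced by the value at a fixed $s$. Put $\rho_0=\sup_s\rho^{(s)}$, so that $\rho_0\le\rho$.

**Theorem 3.** *Assume (A3), and let $n\ge1$ and $p\ge2$. The procedures below may depend on the design.*

*(a) For any estimators $\tilde\xi_1,\dots,\tilde\xi_p$, there is a law in $\mathcal P$ under which*
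$$
\Pr\Big\{\max_j|\tilde\xi_j-\xi_j|\ge2^{-10}\kappa\,\rho(\log p/n)\Big\}\ge1-p^{-1/3}.
$$

*(b) For any selection rule $\tilde{\mathcal M}$ of size at most $\sqrt p$, there is a law in $\mathcal P$ with exactly one active covariate $j$ such that*
$$
\xi_j\ge2^{-10}\kappa\,\rho_0(\log p/n)\qquad\text{and}\qquad\Pr(j\in\tilde{\mathcal M})\le p^{-1/8}.
$$

By Corollary 1 and Theorem 3(a), $\rho(\log p/n)$ is the minimax rate whenever $\log p\ge\log^3(en)$. This range includes dimensions $p=\exp(n^c)$ for large $n$. The upper and lower bounds differ by a factor of at most $K/\kappa$, uniformly over designs. We can therefore identify the condition that replaces (C1).

**Corollary 2** (A necessary and sufficient condition). *Fix a design satisfying (A3).*

*(a) There is $c_4>0$ such that*
$$
\sup_{\mathcal P}\Pr\Big(\max_j|\hat\xi_j-\xi_j|>\varepsilon\Big)\le p\exp\{\log^3(en)-c_4n\varepsilon^2\}\quad\text{for all }n,p,\varepsilon \tag{5}
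$$
*if and only if $V<\infty$. One may then take $c_4=1/(KV)$. No estimator satisfies (5) with $c_4>K/(\kappa^2V)$.*

*(b) Let $\log^3(en)\le\log p=o(n)$. Some estimator has maximal error $O_P(\sqrt{\log p/n})$ uniformly over $\mathcal P$ if and only if $V<\infty$. In that case SII does.*

*(c) Suppose in addition that $\mu$ is a product measure. Consider the laws in $\mathcal P$ with $|\mathcal M_*|\le\sqrt p$ and $\min_{j\in\mathcal M_*}\xi_j\ge k\sqrt{\log p/n}$. There are a constant $k$ and a rule of size at most $\sqrt p$ that retains $\mathcal M_*$ with probability tending to one, uniformly over these laws, if and only if $V<\infty$. In that case ranking by SII is such a rule.*

## 4. Examples

**Uniform design.** Let $X$ and $C$ be uniform on $(0,1)$, and let $\mu$ be uniform on the unit square. Condition (C1) fails in both coordinates. However, $m(a,s)=(1-s)\log(1/a)$, so $V=2$. Thus (5) holds with a universal exponent, whatever the law of $T$ given the covariates.

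**Exponential design.** Let $X$ and $C$ be standard exponential, and let $\mu$ have density $\alpha\gamma e^{-\alpha x-\gamma t}$ on $(0,\infty)^2$. Then
$$
m(a,s)=w(a)G(s)^\gamma,\qquad w(a)=\alpha\int_a^1y^{\alpha-2}\,dy.
$$
Put $\gamma'=\min(\gamma,1/2)$. Maximizing over $s$ gives $\psi_z=w\min(1,zw)^{\gamma'/(1-\gamma')}$. As $z\downarrow0$, $\Theta(z)$ therefore has order $z^{k/(1-k)}$ with $k=\min(\alpha,\gamma')$, multiplied by $\log(1/z)$ when $\alpha=\gamma'$. Hence, as $\delta\downarrow0$,
$$
\rho(\delta)\asymp
\begin{cases}
\delta^{\min(\alpha,\gamma,1/2)},&\alpha\ne\gamma',\\[2pt]
\delta^{\alpha}\log^{1-\alpha}(1/\delta),&\alpha=\gamma'.
\end{cases}
$$

The usual rate holds exactly when $\alpha>1/2$ and $\gamma\ge1/2$. The two coordinates behave differently at the boundary: $\alpha=1/2$ costs a logarithmic factor, while $\gamma=1/2$ does not. By comparison, integrating the bound of Bitouzé et al. (1999) over strata gives the usual rate only if $\int\pi^{-1/2}G^{-1}d\mu<\infty$, which requires $\gamma>1$.

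For screening, $\rho^{(0)}$ has the order displayed above with $\gamma=1/2$, and $\rho^{(s)}(\delta)=\delta^\gamma\rho^{(0)}(1)$ when $G(s)=\delta$. So $\rho_0\asymp\rho$ unless $\alpha=\gamma<1/2$. Outside that case, Corollary 1 and Theorem 3(b) determine the order of the weakest signal that can be screened, for $\log^3(en)\le\log p=o(n)$.

## 5. Discussion

Under independent censoring, the difficulty of estimating many survival impact indices is governed by $\rho$, and the original estimator attains this rate without trimming or tuning. The exponential example shows that a weight with tails that are too heavy causes a loss that no other estimator of the same index can repair.

Some questions remain open. The screening lower bound involves $\rho_0$, and we have not determined the screening threshold when $\rho_0$ is of smaller order than $\rho$. We do not claim optimality for $\log p<\log^3(en)$, or under (A1) alone. Data-dependent weights are not covered. Finally, the least favorable laws have atoms, including one at infinity, so smoothness assumptions on $T$ might allow faster rates.

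## Appendix

Write $Pf$ and $P(f;H)$ for the integrals of $f$ and $f1_H$ under the law $P$ of one subject. Let $P_n$ be the empirical measure, and $\|\nu\|_{\mathcal F}=\sup_{f\in\mathcal F}|\nu f|$. Put $\Phi(y)=(1+y)\log(1+y)-y$. This function is convex and increasing on $[0,\infty)$, and $\Phi(y)\ge\min(y,y^2)/3$.

### Three lemmas

For Lemma 1, fix $x\in[-\infty,\infty)$ and $t$ with $I(t,x)>0$, and abbreviate $I(s)=I(s,x)$. Let $\hat\Lambda$ be the Nelson–Aalen estimator in the stratum. Define
$$
r(s)=\prod_{s<v\le t}\{1-d\hat\Lambda(v)\},\qquad r(0-)=\hat S_x(t),
$$
$$
\varphi=1(X>x)\Big\{\frac{\Delta1(Y\le t)\,r(Y)}{I(Y)}-\int_{[0,t]}\frac{1(Y\ge s)}{I(s)}\,dr(s)\Big\}.
$$
Let $\mathcal F_t$ consist of the functions
$$
1(X>x)\Big\{\frac{\Delta1(Y\in J)}{I(Y)}-\iota\,\frac{1(Y\ge s)}{I(s)}\Big\},
$$
where $J\subset[0,t]$ is an interval, $s\in[0,t]$ and $\iota\in\{0,1\}$. All are bounded in absolute value by $f_*=1(X>x)/I(Y\wedge t)$.

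**Lemma 1.** *Suppose that $T$ and $C$ are independent given $X>x$. For every sample, $S_x(t)-\hat S_x(t)=(P_n-P)\varphi$, and $\varphi$ is a convex combination of members of $\mathcal F_t$. Moreover $Pf_*^2\le2/I(t)$, and for an independent sample*
$$
E\|P_n-P\|_{\mathcal F_t}\le20/\sqrt{nI(t)}.
$$

*Proof.* Since $dr=r\,d\hat\Lambda$, the definition of $\hat\Lambda$ gives $P_n\varphi=0$. By independence, $P(X>x,\Delta=1,Y\in ds)=-I(s)\,dS_x(s)$ and $P(X>x,Y\ge s)=I(s)S_x(s-)$. Integration by parts gives
$$
P\varphi=-\int_{[0,t]}r\,dS_x-\int_{[0,t]}S_x(s-)\,dr(s)=\hat S_x(t)-S_x(t).
$$
For the convex combination, substitute $r(Y)=r(0-)+\int1(s\le Y)\,dr(s)$ and note that the total mass is $r(t)=1$.

Next, $f_*\le1/I(t)$, and $P(f_*>y)\le P\{X>x,\ I(C)<1/y\}\le1/y$. Integrating the tail gives $Pf_*^2\le2/I(t)$.

For any square-integrable $f$,
$$
E\sup_J|(P_n-P)f1(Y\in J)|\le8\sqrt{Pf^2/n},
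$$
where $J$ ranges over intervals. To see this, symmetrize, order the $Y_i$, write each interval sum as a difference of two partial sums, and apply Doob's inequality. Each of the first, third and fourth steps costs a factor of two.

The first term in $\mathcal F_t$ has this form, with $Pf^2\le1/I(t)$. The second term equals $f_*$ times $1(Y\ge s)I(Y\wedge t)/I(s)$. This multiplier lies in $[0,1]$ and its upper level sets are intervals in $Y$, so it is a mixture of interval indicators. The resulting constant is $8+8\sqrt2<20$. ∎

**Lemma 2.** *Let $\mathcal B$ be an event for $n$ independent observations, with $\Pr(\mathcal B)\ge e^{-u}$. On one probability space there exist*

- *a sample with the conditional law given $\mathcal B$, with empirical measure $P_n$;*
- *an independent sample from $P$, with empirical measure $P_n'$ (the two samples may depend on each other);*
- *a random measure $\eta\ge|P_n-P_n'|$ and a random function $h\ge0$,*

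*such that $E\,P\Phi(h)\le u/n$ and, for every fixed bounded $f\ge0$,*
$$
E\,\eta f=E\,P(hf),\qquad E\{\eta f-2P(hf)\}_+\le2\|f\|_\infty/n.
$$

*Proof.* Under the conditional law, let $\omega_i$ be the $P$-density of the $i$th observation $Z_i$ given its predecessors. Generate the pairs $(Z_i,Z_i')$ successively, using a maximal coupling of $\omega_iP$ and $P$. Define
$$
h=\frac1n\sum_i|\omega_i-1|,\qquad \eta f=\frac1n\sum_i\zeta_i,\qquad \zeta_i=1(Z_i\ne Z_i')\{f(Z_i)+f(Z_i')\}.
$$
The chain rule for relative entropy gives
$$
\sum_iE\,P(\omega_i\log\omega_i-\omega_i+1)=-\log\Pr(\mathcal B)\le u.
$$
Since $\omega\log\omega-\omega+1\ge\Phi(|\omega-1|)$, Jensen's inequality gives $E\,P\Phi(h)\le u/n$.

The conditional mean of $\zeta_i$ given the past is $P(|\omega_i-1|f)$, which proves the equality. With $d=2\|f\|_\infty$, we have $0\le\zeta_i\le d$, so
$$
E_{i-1}e^{\zeta_i/d}\le1+(e-1)E_{i-1}\zeta_i/d\le\exp(2E_{i-1}\zeta_i/d).
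$$
Hence $E\exp[n\{\eta f-2P(hf)\}/d]\le1$. The last claim follows from $y_+\le e^y$. ∎

For Lemma 3, let $\bar m(a,\beta)$ be defined like $m(a,s)$, with $\{t\ge s\}$ replaced by $\{G(t)\le\beta\}$. Let $m^-$ be defined like $m$, with the integral restricted to $\{\pi(x)\le1/2\}$.

**Lemma 3.**

*(a) For $\theta\in[0,1]$, $\beta\ge0$ and $z>0$,*
$$
\theta\,\bar m(a,\beta)\le\theta^2\beta/z+\psi_z(a). \tag{6}
$$
*For every nonincreasing $c\ge0$ on $(0,1]$ and every integer $i\ge0$,*
$$
2^{-i/2}\mu\{G(t)\le2^ic(\pi(x))\}\le\frac1z\int_0^1c+\Theta(z). \tag{7}
$$

*(b) The relations (4) hold.*

*(c) Under (A3), for each $\delta>0$ there is a random triple $(U,\theta,\tau)$, with $U$ uniform on $(0,1)$, $\theta\in[0,1]$ and $\tau\in[0,\infty)$, such that*
$$
E\,\theta^2G(\tau)\le\delta,\qquad E\,\theta\,m^-(U,\tau)\ge\kappa\rho(\delta)/16.
$$

*If $\mu\{t\ge s\}>0$, then (b) and (c) also hold for $\rho^{(s)}$ and $V^{(s)}$, with $\tau\equiv s$.*

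*Proof.* (a) If $0<G(s)\le\beta$, then $\theta m\le m$ and $\theta m\le\theta^2\beta/z+zm^2/G(s)$. Taking the supremum over such $s$ gives (6). Since $c$ is nonincreasing,
$$
1\{G(t)\le2^ic(\pi(x))\}\le\frac1{\pi(x)}\int_0^{\pi(x)}1\{G(t)\le2^ic(a)\}\,da.
$$
Integrate against $\mu$ and apply (6) with $\theta=2^{-i/2}$ and $\beta=2^ic(a)$. This gives (7).

(b) By monotone convergence, $\Theta(z)/z\uparrow V$ as $z\downarrow0$. Thus $\rho(\delta)\le2\sqrt{V\delta}$. For $0<V'<V$ there is $z_0>0$ with $\Theta(z)\ge V'\min(z,z_0)$ for all $z$. Hence $\rho(\delta)\ge\min(2\sqrt{V'\delta},V'z_0)$, which gives the limit.

(c) We have $0<\Theta\le\int_0^1m(a,0)\,da=1$. Also $\Theta$ is nondecreasing and $\Theta(z)/z$ is nonincreasing, so $\Theta$ is continuous. Choose $z$ with $z\Theta(z)=\delta$. Then $\rho(\delta)\le2\Theta(z)$.

Both $m(a,\cdot)$ and $G$ are left-continuous. We can therefore choose measurably a rational $s(a)$ attaining at least half of $\psi_z(a)$. Put $\vartheta(a)=\min(1,zm/G)$, with $m$ and $G$ evaluated at $s(a)$. Then
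$$
\int_0^1\vartheta m\,da\ge\Theta(z)/2\ge\rho(\delta)/4,\qquad
\int_0^1\vartheta^2G\,da\le z\int_0^1\vartheta m\,da\le\delta.
$$
Let $U$ and $U'$ be independent uniforms, and let $U^*$ be one of them, chosen by a fair coin. Set $(\theta,\tau)=(\vartheta(U^*),s(U^*))$. By (A3),
$$
m(a,s)-m^-(a,s)\le2\mu\{t\ge s\}\le\frac2\kappa\int_0^1m^-(a',s)\,da'.
$$
Conditioning on the coin gives
$$
E\,\theta m^-(U,\tau)\ge\frac12\int\vartheta m^-+\frac\kappa4\int\vartheta(m-m^-)\ge\frac\kappa4\int\vartheta m\ge\frac{\kappa\rho(\delta)}{16}.
$$
The same arguments apply when $s$ is fixed. ∎

### Proof of Theorem 1

We have
$$
|\hat\xi-\xi|\le\int\big\{|\hat S_x(t)-S_x(t)|+|\hat S(t)-S(t)|\big\}\,d\mu. \tag{8}
$$
It suffices to bound the conditional mean of (8) given an arbitrary event $\mathcal B$ of probability at least $e^{-u}$. Indeed, if $|\hat\xi-\xi|$ exceeded that bound with probability at least $e^{-u}$, we could take this event as $\mathcal B$ and obtain a contradiction.

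Work on the space of Lemma 2, and put
$$
\delta=u/n,\qquad h_1=h1(h\le1),\qquad h_2=h1(h>1).
$$
Then $E\,Ph_1^2\le3\delta$ and $E\,Ph_2\le3\delta$. By Lemma 1, $|\hat S_x(t)-S_x(t)|\le\|P_n'-P\|_{\mathcal F_t}+\eta f_*$. Therefore
$$
E|\hat S_x(t)-S_x(t)|\le\frac{20}{\sqrt{nI}}+E\,P(hf_*)\le\frac{20}{\sqrt{nI}}+\sqrt{\frac{6\delta}I}+\frac{3\delta}I.
$$
The left side is at most one, so it is at most $\min\{1,(20+6\sqrt u)/\sqrt{nI}\}$. The same bound holds for the marginal curve, because $I(t,-\infty)\ge I(t,x)$. Integration completes the proof. ∎

### Proof of Theorem 2

Represent a subject by $(A,T,B)$, where $A$ and $B$ are uniform on $(0,1)$, $B$ is independent of $(A,T)$, and
$$
X=\inf\{x:\pi(x)\le A\},\qquad C=\sup\{t:G(t)\ge B\}.
$$
Then $\{X>x\}=\{A<\pi(x)\}$ and $\{C\ge t\}=\{B\le G(t)\}$. Use the reduction and notation of the preceding proof. Put $\Omega=P\Phi(h)$, so that $E\Omega\le\delta$. Let $\ell(s)=\lfloor\log_2\{1/G(s)\}\rfloor$, with $\ell(s)=\infty$ if $G(s)=0$ or $s=\infty$.

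*Step 1: maximal functions.* For a finite measure $\nu$ under which $A$ has no atoms, and for $f\ge0$, define
$$
M_\nu f(a)=\sup_{a\le a'\le1}\frac{\nu(f;A<a')}{\nu(A<a')},\qquad 0/0=0.
$$
The conditioning sets are nested. Hence the Hardy–Littlewood–Doob inequalities hold:
$$
\nu\{M_\nu f(A)>y\}\le\frac2y\,\nu(f;f>y/2),\qquad \|M_\nu f(A)\|_{q}\le\frac q{q-1}\|f\|_{q}\quad(q>1).
$$
Write $M$ for this operator under Lebesgue measure on $(0,1)$. Define
$$
k(a)^2=P(h_1^2\mid A=a),\qquad \bar h(a,v)=P(h_2\mid A=a,B=v),\qquad h^*(\cdot,v)=M\bar h(\cdot,v).
$$
With $\chi(y)=\min(y,y^{3/2})$, put
$$
c_1=(Mk^{3/2})^{4/3},\qquad c_2(a)=\int_0^1\chi\{h^*(a,v)\}\,dv,\qquad c=c_1+c_2.
$$
The function $c$ is nonincreasing. The maximal inequality with $q=4/3$ gives $\int c_1\le KPh_1^2$. The weak inequality and $\chi'(y)\le3\sqrt y/(1+\sqrt y)$ give
$$
\int_0^1c_2\le2\iint\bar h\int_0^{2\bar h}\frac{\chi'(y)}y\,dy\le12\iint\bar h\log\big(1+\sqrt{2\bar h}\big)\le K\Omega.
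$$
The last step uses Jensen's inequality: $y\log(1+\sqrt{2y})$ is convex, vanishes at zero, and is at most $K\Phi(y)$ for $y>1$.

Next, for $l\ge0$ let
$$
g_l(A,T)=2^l\int_0^{2^{-l}}h_1(A,T,v)\,dv,\qquad \nu_l=P\{\,\cdot\,;\ell(T)\ge l\}.
$$
On $\{\ell(T)=l\}$, set $\beta=2^{-l}$ and $\theta=\{g_l+M_{\nu_l}g_l(A)\}/2\in[0,1]$. On $\{\ell(T)=\infty\}$, set both to zero.

For $v\in(2^{-l-1},2^{-l})$, $g_l$ is at most the maximal function of $h_1(A,T,\cdot)$ at $v$. Thus $\sum_l2^{-l}Pg_l^2\le8Ph_1^2$. The maximal inequality under each $\nu_l$ then gives $P(\theta^2\beta)\le\frac52\sum_l2^{-l}Pg_l^2$. Altogether,
$$
\int_0^1c+P(\theta^2\beta)\le K\Omega. \tag{9}
$$

*Step 2: decomposition in one stratum.* Fix $x\in[-\infty,\infty)$ and $t$ with $a=\pi(x)>0$ and $G(t)>0$. Put $L=\ell(t)$ and
$$
D=\sup_{\ell(s)\le L}|\hat S_x(s)-S_x(s)|.
$$
Define
$$
H_l=\{A<a,\ B\le2^{-l},\ \ell(T)\ge l\},\qquad H_l^\circ=H_l\cap\{\ell(T)=l\},\qquad
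\hat q_l=1-\prod_{\ell(s)=l}\{1-d\hat\Lambda(s)\}.
$$
Consider $\varphi$ at any time $t'$ with $\ell(t')\le L$. On the interval $\{s\le t':\ell(s)=l\}$ we have $1/I(s)\le2^{l+1}/a$, and the $dr$-mass of this interval is at most $\hat q_l$. Therefore
$$
|\varphi|\le\frac2a\sum_{l\le L}2^l\big(1_{H_l^\circ}+\hat q_l1_{H_l}\big).
$$
Write $(P_n-P)\varphi=(P_n'-P)\varphi+(P_n-P_n')\varphi$. Lemmas 1 and 2 give
$$
D\le R+\frac4a\sum_{l\le L}2^l\big\{P(h;H_l^\circ)+\hat q_lP(h;H_l)\big\}, \tag{10}
$$
where
$$
R=\sup_{\ell(t')\le L}\|P_n'-P\|_{\mathcal F_{t'}}+\frac2a\sum_{l\le L}2^l\sum_{H\in\{H_l^\circ,H_l\}}\{\eta(H)-2P(h;H)\}_+ .
$$
The classes $\mathcal F_{t'}$ increase with $t'$, so the same lemmas give
$$
ER\le20\sqrt{2^{L+1}/(na)}+16\cdot2^L/(na).
$$
Since $2^L\le1/G(t)$,
$$
E\min(1,R)\le K\min\big[1,\{naG(t)\}^{-1/2}\big]. \tag{11}
$$

*Step 3: bounding the sum in (10).* Put $y=2^Lc(a)$, and suppose first that $y\le1$.

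For the part involving $h_2$, use $h^*\le\chi(h^*)+\chi(h^*)^{2/3}$ and Hölder's inequality:
$$
\frac1a\sum_{l\le L}2^lP(h_2;H_l)\le2\int_0^1h^*(a,v)\min(2^L,1/v)\,dv\le K(y+y^{2/3})\le Ky^{2/3}. \tag{12}
$$

For the part involving $h_1$, we replace $\hat q_l$ by its population value. Let $\sigma_l=P\{\ell(T)\ge l\mid A<a\}$ and $q_l=1-\sigma_{l+1}/\sigma_l$, with $q_l=0$ if $\sigma_l=0$. The KM analogues $\hat\sigma_l=\prod_{\ell(s)<l}\{1-d\hat\Lambda(s)\}$ satisfy $|\hat\sigma_l-\sigma_l|\le D$ for $l\le L+1$. Also
$$
\sigma_l(q_l-\hat q_l)=(\sigma_l-\hat\sigma_l)(1-\hat q_l)+\hat\sigma_{l+1}-\sigma_{l+1}.
$$
Since $|\hat q_l-q_l|\le1$, it follows that $|\hat q_l-q_l|\,\sigma_l^{1/3}\le(2D)^{1/3}$ for $l\le L$.

Apply Cauchy–Schwarz given $A$, and then Hölder's inequality with exponents $3/2$ and $3$:
$$
\frac{2^l}aP(h_1;H_l)\le\frac{2^{l/2}}a\int_0^ak(a')\,P\{\ell(T)\ge l\mid A=a'\}^{1/2}\,da'\le\{2^lc_1(a)\}^{1/2}\sigma_l^{1/3}.
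$$
Summing over $l$ and using Young's inequality gives
$$
\frac4a\sum_{l\le L}2^l|\hat q_l-q_l|P(h_1;H_l)\le Ky^{1/2}D^{1/3}\le D/2+Ky^{3/4}. \tag{13}
$$

It remains to treat the terms with $q_l$. Because $B$ is independent of $(A,T)$,
$$
2^lP(h_1;H_l^\circ)=P\{g_l;A<a,\ell(T)=l\},
$$
$$
2^lq_lP(h_1;H_l)=P\{A<a,\ell(T)=l\}\,\frac{\nu_l(g_l;A<a)}{\nu_l(A<a)}\le P\{M_{\nu_l}g_l(A);A<a,\ell(T)=l\}.
$$
Summed over $l\le L$, these terms are at most $2P\{\theta;A<a,G(t)\le\beta\}$. Combining this with (10), (12) and (13), we obtain
$$
D\le2\min(1,R)+K\min\Big\{1,\frac{c(a)}{G(t)}\Big\}^{2/3}+\frac{16}aP\{\theta;A<a,G(t)\le\beta\}. \tag{14}
$$
Since $D\le1$, this inequality also holds when $y>1$.

*Step 4: integration.* Fix $z>0$, and integrate (14) against $\mu$ with $a=\pi(x)$.

By (11), the first term has mean at most $Kb_n$. For the second term, use
$$
\min(1,c/G)^{2/3}\le2\sum_{i\ge0}2^{-2i/3}\,1(G\le2^ic).
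$$
By (7) and (9), its integral is at most $K\sum_i2^{-i/6}\{\Omega/z+\Theta(z)\}$. The third term integrates to $16P\{\theta\,\bar m(A,\beta)\}$, which is at most $K\{\Omega/z+\Theta(z)\}$ by (6) and (9).

For the marginal curve, use (14) with $a=1$. The first two terms obey the same bounds, since $c(1)\le c(\pi(x))$. The third integrates to $16P\{\theta\,\bar m(A',\beta)\}$, where $A'$ is an independent uniform variable, so (6) applies again.

The conditional mean of (8) is thus at most $K\{b_n+\delta/z+\Theta(z)\}$. Taking the infimum over $z$ proves the deviation bound.

*Step 5: the bound on $b_n$.* Let $N=\lceil\log_2n\rceil$ and $c'(a)=(N+1)^2\min\{1,1/(na)\}$. Then $2^Nc'\ge1$. For $a,b\in(0,1]$, considering the least $i\ge0$ with $b\le2^ic'(a)$ shows that
$$
\min\{1,(nab)^{-1/2}\}\le1\{b\le c'(a)\}+\frac2{N+1}\sum_{i=1}^N2^{-i/2}\,1\{b\le2^ic'(a)\}.
$$
By (7), $b_n\le3\rho(\int_0^1c')$. Finally,
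$$
\int_0^1c'=(N+1)^2(1+\log n)/n\le K\log^3(en)/n.\qquad∎
$$

### Proof of Theorem 3

In both constructions $C$ is independent of everything else, and $X_k=\inf\{x:\pi(x)\le A_k\}$ for uniform variables $A_k$. We construct laws $P_0,P_1,\dots,P_p$.

Suppose that the one-subject $\chi^2$ divergence of each $P_j$ from $P_0$ is at most $\omega$. Let $\mathcal E_1,\dots,\mathcal E_p$ be events of which at most $d$ can occur together. Two applications of Cauchy–Schwarz give
$$
\frac1p\sum_jP_j^n(\mathcal E_j)\le(e^{n\omega}d/p)^{1/2}. \tag{15}
$$
To bound the divergence, we reveal $C$, the variables used to generate the covariates, $\theta$, $\tau$, and the indicator $1(T=\tau\le C)$. These determine the observed data.

(a) Take $(U,\theta,\tau)$ from Lemma 3(c) with $\delta=\log p/n$. Let $\zeta_1,\dots,\zeta_p$ be independent fair bits. Independently of these variables, assign each subject one of three types.

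- With probability $1/4$, set $A_k=(1+U)/4$ for all $k$, and $T=\infty$.
- With probability $1/4$, set $A_k=(3+U)/4$ for all $k$, and $T=0$.
- With probability $1/2$, set $A_k=U/4+\zeta_k/2$ and $T\in\{\tau,\infty\}$. The conditional probability of $T=\tau$ is $1/8$ under $P_0$, and $\{1+\theta(1-2\zeta_j)\}/8$ under $P_j$.

Each $A_k$ is uniform, so these laws belong to $\mathcal P$. For $k\ne j$, the pair $(A_k,T)$ has the same law under $P_j$ as under $P_0$. The marginal law of $T$ is common to all the laws.

For finite $t$, the probability $\Pr(T\le t\mid A_k)$ is at most $1/4$ on $\{A_k<3/4\}$ and equals one on $\{A_k>3/4\}$. Hence $S_x(t)\ge S(t)$ under every law, and the absolute value in the definition of $\xi_k$ can be removed. Moreover,
$$
(P_j-P_0)(T\le t,A_j<a)=\tfrac1{32}E\big[\theta1(\tau\le t)\{1(U/4<a)-1(U/4+1/2<a)\}\big].
$$
This is nonnegative for all $a$. For $a\le1/2$ it is at least $\frac1{32}E\{\theta1(\tau\le t,U<a)\}$. Dividing by $a=\pi(x)$ and integrating gives
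$$
\xi_j(P_0)-\xi_j(P_j)\ge\tfrac1{32}E\,\theta m^-(U,\tau)\ge2^{-9}\kappa\rho(\delta).
$$
Consequently the events
$$
\mathcal E_j=\Big\{\max_k|\tilde\xi_k-\xi_k(P_j)|<2^{-10}\kappa\rho(\delta)\Big\}
$$
are disjoint.

The laws differ on the revealed data only for subjects of the third type with $C\ge\tau$. For these subjects the Bernoulli $\chi^2$ divergence is $\theta^2/7$. We may therefore take $\omega=\frac1{14}E\,\theta^2G(\tau)\le\delta/14$. By (15) with $d=1$, some $j$ has $P_j^n(\mathcal E_j)\le p^{-13/28}\le p^{-1/3}$.

(b) Put $\delta=\log p/(4n)$, and choose $s$ with $\rho^{(s)}(\delta)\ge\rho_0(\delta)/2$. Take $(U,\theta)$ from the fixed-$s$ version of Lemma 3(c).

Set $A_k=(U+\zeta_k)/2$ and $T\in\{s,\infty\}$. The conditional probability of $T=s$ is $1/2$ under $P_0$, and $\{1+\theta(1-2\zeta_j)\}/2$ under $P_j$. Under $P_j$, each $X_k$ with $k\ne j$ is independent of $T$. The calculation in (a), with $1/4$ in place of $1/32$, gives
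$$
\xi_j(P_j)\ge\tfrac14E\,\theta m^-(U,s)\ge2^{-7}\kappa\rho_0(\delta)\ge2^{-9}\kappa\rho_0(\log p/n).
$$
Here $\omega=G(s)E\theta^2\le\delta$. Apply (15) with $\mathcal E_j=\{j\in\tilde{\mathcal M}\}$ and $d=\sqrt p$. Its right side is at most $p^{-1/8}$. ∎

### Proofs of Corollaries 1 and 2

For Corollary 1, apply Theorem 2 with $u=2\log p+\log(en)$ and take a union bound. On the resulting event, inactive covariates have $\hat\xi_j\le\varepsilon_n$, and active ones have $\hat\xi_j>\varepsilon_n$ under the signal condition.

For Corollary 2(a), Theorem 2 and (4) bound each error by $[KV\{u+\log^3(en)\}/n]^{1/2}$ with probability at least $1-e^{-u}$. Solving for $u$ and taking a union bound gives (5).

Conversely, suppose that an estimator satisfies (5). Take $p=\lceil e^{\sqrt n}\rceil$, $\delta=\log p/n$ and $\varepsilon^2=3\delta/c_4$. The right side of (5) tends to zero. Theorem 3(a) then forces $2^{-10}\kappa\rho(\delta)\le\sqrt{3\delta/c_4}$ for large $n$. By (4), $\kappa^2V\le K/c_4$.

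Part (b) follows from Corollary 1, Theorem 3(a) and (4).

In part (c), sufficiency follows from Corollary 1 by keeping the top $\lfloor\sqrt p\rfloor$ covariates. For necessity, a product weight makes $m(a,s)$ factorize, so $V=\sup_sV^{(s)}$. If $V=\infty$, the fixed-$s$ version of (4) gives $\rho_0(\delta)/\sqrt\delta\to\infty$ as $\delta\downarrow0$. For any fixed $k$, the law in Theorem 3(b) then belongs to the stated class for large $n$. Under that law the active covariate is retained with probability at most $p^{-1/8}$. ∎
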